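# Large Domains Make Minimum-Size Decision Trees Slightly Superexponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Small decision trees are easy to interpret but hard to find. Staus et al. [AAAI '25] showed that a tree with $s$ cuts that classifies all training examples can be found in $(\delta D\log s)^s\cdot\mathrm{poly}$ time. Here, $D$ is the largest domain size and $\delta$ is the largest number of features in which two examples differ. Their solver skips many thresholds and does well on large domains, which suggests that the factor $D$ might be removable. We show that it is not. Under the Exponential Time Hypothesis, there is no $s^{o(s)}\cdot\mathrm{poly}$-time algorithm, even if $\delta\le 12$ and every feature has to be cut exactly once. For each fixed large $D$, the base of the running time must be $(\log D)^{\Omega(1)}$. Without any hypothesis, we construct data sets with $\delta\le12$ in which every subset of examples that rules out size $s$ has $s^{\Omega(s)}$ members. A witness-tree algorithm without thresholds matches both $s^{\Omega(s)}$ bounds up to the constant in the exponent.

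## 1 Introduction

A decision tree classifies a point by comparing its coordinates with thresholds, one cut at a time. In the training problem, the input is a set of red and blue examples in $\mathbb R^d$, and the goal is a tree that classifies all of them with as few cuts as possible (see Section 2 for definitions). This problem is NP-hard (Hyafil and Rivest 1976; Ordyniak and Szeider 2021). Exact algorithms therefore exploit parameters that tend to be small. Three such parameters are the number $s$ of cuts, the largest number $\delta$ of dimensions in which two examples differ, and the largest number $D$ of values in one dimension.

Ordyniak and Szeider (2021) proved fixed-parameter tractability for $s+\delta+D$. The witness trees of Komusiewicz et al. (2023) brought the running time down to $(\delta Ds)^s\cdot\mathrm{poly}$. Staus et al. (2025) turned this algorithm into the solver `Witty` and added two kinds of symmetry breaking. Their *Dirty Subset Constraints* discard positions for a new cut and improve the bound to
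$$(\delta D\log s)^s\cdot\mathrm{poly}.$$
Their *Threshold Subset Constraints* discard thresholds. These come with no better bound, but Staus et al. consider them the likely reason why `Witty` does particularly well for large $D$. Moreover, some running time of the form $f(s,\delta)\cdot\mathrm{poly}$ is achievable (Eiben et al. 2023). Thus, one can save on positions and one can save on thresholds. We ask whether one can do both: *can $D$ be dropped from the bound while the improvement from $s$ to $\log s$ is kept?*

Our main result is that this is impossible under the Exponential Time Hypothesis (ETH). Once $D$ is dropped, the base must again be polynomial in $s$. More precisely, there is a constant $\gamma>0$ such that, already for $\delta\le12$, the following running times are excluded (Theorem 5.2):

- $s^{\gamma s}\cdot\mathrm{poly}$ for unrestricted domains,
- $(\log s)^{\gamma s}\cdot\mathrm{poly}$ for domains of size at most $s$, and
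- $(\log D)^{\gamma s}\cdot\mathrm{poly}$ for any fixed domain size $D\ge18$.

We also give a $(\delta s^2)^s\cdot\mathrm{poly}$-time algorithm (Theorem 6.2). Hence, for each fixed $\delta\ge12$, the optimal dependence on $s$ is $2^{\Theta(s\log s)}$, whereas $2^{O(s\log\log s)}$ suffices for bounded domains.

To our knowledge, the best previous lower bound for constant $\delta$ was $2^{\Omega(s)}$. It follows from the reduction of Ordyniak and Szeider (2021) from Hitting Set, whose instances can be solved in $\delta^s\cdot\mathrm{poly}$ time. Komusiewicz et al. (2023) showed that the exponent of their running time cannot be made sublinear, which leaves the base open. Kobourov et al. (2023) proved hardness for the parameter $d$, using instances with large solutions.

The Hitting Set instances are hard because one has to choose the dimensions to cut. Our instances offer no such choice: they have $d=s$, and every solution cuts each dimension exactly once. Consequently, the $O((s^3d)^s\cdot n^{1+o(1)})$-time algorithm of Kobourov et al. (2023) is optimal for $d=s$ up to the constant in the exponent, even for constant $\delta$.

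The construction also marks limits of two other components of `Witty`. Its *Pair Lower Bound* equals $s$ on our instances, so the hardness applies to merely deciding whether this bound is attained. Its *subset cache* derives lower bounds from small sets of examples. We show unconditionally that such sets may need $s^{\Omega(s)}$ members (Theorem 5.3).

The proof has three steps. First, we describe trees that cut each dimension once by precedence rules (Section 3). Second, we use the order of $O(k^2)$ cuts to store $k^2\log k$ bits, and we make these bits accessible through only two thresholds (Section 4). This is the main step, since an example with few nonzero coordinates interacts with only few cuts. Third, we reduce from 3-Coloring (Section 5).

Several ingredients are borrowed. Grouping many variables into one is standard for bounds of this type (Traxler 2008; Lokshtanov, Marx, and Saurabh 2018). Kobourov et al. (2023) also force cuts by pairs of examples that differ in one dimension. Our rules resemble AND/OR precedence constraints (Möhring, Skutella, and Stork 2004), extended by numerical values.

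## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are binary unless a base is given. A *data set* $(E,\lambda)$ consists of $n$ *examples* $E\subseteq\mathbb R^d$ and a labeling $\lambda\colon E\to\{\text{red},\text{blue}\}$. The parameters $\delta$ and $D$ are as in Section 1, where $\delta$ ranges over all pairs of examples, regardless of class. The *support* of an example is the set of dimensions in which it is nonzero. By $\mathrm{poly}$ we mean a polynomial in the input size.

A *decision tree* is an ordered binary tree with a class at each leaf and a *cut* $(i,\theta)\in[d]\times\mathbb R$ at each inner vertex. At such a vertex, an example $e$ moves left if $e[i]\le\theta$ and right otherwise. The tree *classifies* a set of examples if each of them reaches a leaf of its own class. Its *size* is its number of inner vertices. We study the following problem, which any algorithm for minimum-size trees solves.

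> **Bounded-Size Decision Tree (BSDT)**
> *Instance:* A data set $(E,\lambda)$ and an integer $s\ge1$.
> *Task:* Decide whether some decision tree of size at most $s$ classifies $E$.

The *Pair Lower Bound (PairLB)* of a data set is the least number of cuts that together separate each red example from each blue one. `Witty` starts its search at the LP relaxation of this number. An *$s$-certificate* is a subset of $E$ that no tree of size at most $s$ classifies.

The ETH states that, for some $\varepsilon'>0$, 3-SAT on $\nu$ variables has no $O(2^{\varepsilon'\nu})$-time algorithm. We use the following consequence (Impagliazzo, Paturi, and Zane 2001): for some $\varepsilon>0$, 3-Coloring on $M$-vertex graphs has no $O(2^{\varepsilon M})$-time algorithm.

A star (★) indicates that the proof is in the appendix.

## 3 Rule systems – trees that cut each dimension once

The trees that we aim for consist of a main path from which side paths branch off. We describe them by *hubs*, which start the side paths, and *gates*, which lie on the main path or on a side path.

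**Definition 3.1.** A *rule system with range $N$* consists of finitely many *hubs* and *gates*, jointly called *elements*, and a set of *rules*. Each gate is either *outer* or belongs to exactly one hub. Each hub has at least one gate.

A *literal* is an expression $(v>a)$, where $v$ is an element and $a\in\{-1,0,\dots,N-1\}$. A *rule at a gate $u$* has the form *premise* $\Rightarrow$ *conclusion* and contains at most five literals.

- The premise consists of a literal on $u$ and, if $u$ belongs to a hub $h$, a literal on $h$.
- The conclusion is a nonempty disjunction of literals on distinct elements that do not occur in the premise. Each of these elements is a hub, an outer gate, or a gate of the same hub as $u$.

We abbreviate $(v>-1)$ to $(v)$. If a premise shows no literal on the hub $h$, then that literal is $(h)$.

**Definition 3.2.** A *layout* consists of a value $x(v)\in\{0,\dots,N\}$ for each element $v$ and a linear order $\prec$ of the elements in which each hub is directly followed by all of its gates. A literal $(v>a)$ is *true* if $x(v)>a$. A rule at $u$ is *satisfied* if

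- some literal of its premise is false, or
- its conclusion contains a true literal on an element $v$ with $v\prec u$.

The layout is *valid* if all rules are satisfied.

A large value lets an element help the gates behind it, but it also activates more premises. The literal $(v)$ is always true, so in a conclusion it only asks for $v\prec u$.

**The data set of a rule system.** There is one dimension $v$ for each element $v$ and one further *flag* dimension $u'$ for each gate $u$. Let $B_u=\{u,u'\}$ if $u$ is outer, and let $B_u=\{h,u,u'\}$ if $u$ belongs to the hub $h$. We create the following examples, in which all unspecified coordinates are $0$.

1. For each gate $u$, there is a blue example $b_u$ with value $N+1$ in all dimensions of $B_u$.
2. For each gate $u$ and each $i\in B_u$, there is a red example $b_{u,i}$, obtained from $b_u$ by setting coordinate $i$ to $0$.
3. For each rule at a gate $u$, there is a red example with value $N+1$ in dimension $u'$ and value $N-a$ in dimension $v$ for each literal $(v>a)$ of the rule.

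The first two types force a cut in every dimension. If there are no other cuts, then the threshold $N-x(v)$ in dimension $v$ represents the value $x(v)$.

**Lemma 3.3 (★).** *Consider a rule system with range $N$, and let $d$ be its number of hubs plus twice its number of gates. Its data set has $d$ dimensions, $\delta\le12$, and $D\le N+2$. The PairLB and its LP relaxation both equal $d$. A tree of size at most $d$ classifies the data set if and only if the rule system has a valid layout, and each such tree cuts every dimension exactly once.*

## 4 Storing words in the order of the cuts

Fix $k\ge2$, and let $A=\{0,\dots,k-1\}$ and $N=k^{k^2}$. For a word $p$ over $A$, let $\langle p\rangle$ be the number with base-$k$ representation $p$, most significant digit first. The empty word represents $0$. For a digit $c$ let $\bar c=k-1-c$, and let $\bar p$ be obtained by complementing each digit of $p$. For words $g,p$ of equal length we have
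$$g\ne p\iff \langle g\rangle>\langle p\rangle\ \text{ or }\ \langle\bar g\rangle>\langle\bar p\rangle. \tag{1}$$

Thus, if two hubs have the values $\langle g\rangle$ and $\langle\bar g\rangle$, then two literals express $g\neq p$. The difficulty is to prevent both hubs from taking large values. We do this with only $O(k^2)$ elements for words of length $k^2$.

**Readers.** A reader extends a number by $k$ digits. Each digit is indicated by which one of $k$ outer gates precedes the reader. The reader uses only $O(k)$ gates to inspect these $k^2$ possibilities.

**Definition 4.1.** Let $0\le m\le k^2-k$. Let $t_0$ be a hub or an outer gate, called the *predecessor*. Let $y$ be a *table* that specifies an outer gate $y(p,j,c)$ for all $p\in A^m$, $j\in[k]$, and $c\in A$. The *reader* for $(m,t_0,y)$ consists of a new hub $h$ with $3k$ gates:

- *digit gates* $f_1,\dots,f_k$,
- *anchors* $z_1,\dots,z_{k-1}$,
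- *prefix gates* $t_1,\dots,t_k$, and
- a *check gate* $\chi$.

For a word $q$, let $\mathrm{lo}(q)=\langle q0\cdots0\rangle$, where $q$ is padded to length $m+k$. For all $j\in[k]$, $q\in A^{m+j-1}$, and $c\in A$, the reader has the following rules. In (R5), $p$ denotes the first $m$ digits of $q$.

| | at | condition | rule |
|---|---|---|---|
| (R1) | $f_j$ | $c\ge1$ | $(f_j>c-1)\Rightarrow(z_c)$ |
| (R2) | $z_c$ | $c\ge1$ | $(h>\mathrm{lo}(q)-1)\wedge(z_c>N-\mathrm{lo}(qc))\Rightarrow(f_j)$ |
| (R3) | $t_j$ | none | $(t_j>\langle qc\rangle)\Rightarrow(t_{j-1}>\langle q\rangle)\vee(f_j>c)$ |
| (R4) | $\chi$ | $j=k$ | $(h>\langle qc\rangle)\wedge(\chi)\Rightarrow(t_k>\langle qc\rangle)$ |
| (R5) | $\chi$ | $c\ge1$ | $(\chi)\Rightarrow(z_c>N-\mathrm{lo}(qc))\vee(t_j>\langle qc\rangle)\vee(y(p,j,c))$ |

In (R3), the literal $(f_j>c)$ is omitted if $c=k-1$.

The position of $f_j$ among the anchors claims a value for the $j$th digit, and the prefix gates assemble these claims into an upper bound on $x(h)$. All $k$ digits share the same anchors. This suffices because a number that is too large has a *first* digit that is too large, and only this digit has to be exposed. The literal on $h$ in (R2) directs the anchors to that digit.

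**Lemma 4.2 (★).** *Consider a reader and words $p\in A^m$ and $w=w_1\cdots w_k\in A^k$.*

1. *Suppose that a layout has $x(t_0)=\langle p\rangle$, $x(h)=\langle pw\rangle$, $t_0\prec h$, and $y(p,j,w_j)\prec h$ for all $j$. Then the values and the order of the gates of $h$ can be chosen so that all rules of the reader are satisfied.*
2. *Suppose that a layout satisfies all rules of the reader, that $x(t_0)\le\langle p\rangle$, and that $h\prec y(p,j,c)$ for all $j$ and all $c\ne w_j$. Then $x(h)\le\langle pw\rangle$.*

**Selectors.** A selector builds a word of length $k^2$ in $k$ stages. Each stage has one reader for the word and one for its complement. We cannot afford $k^2$ new outer gates per stage. However, a stage consumes only the $k$ outer gates that are placed in front of it, so later stages can reuse the others.

All selectors share two outer gates $o$ and $\omega$. They have the rules
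$$(\omega)\Rightarrow(o)\qquad\text{and}\qquad(o>0)\Rightarrow(\omega), \tag{S0}$$
which together force $x(o)=0$.

**Definition 4.3.** A *selector* has $k$ disjoint *pools*, each a list of $2k$ outer gates. We define a set $U(p)$ of *consumed* pool gates for each word $p$ of length $0,k,\dots,k^2$. For the empty word, $U(p)=\emptyset$. If $|p|<k^2$, let $y(p,j,c)$ be the $(c+1)$st gate of pool $j$ outside $U(p)$, and for $w\in A^k$ put
$$U(pw)=U(p)\cup\{y(p,j,w_j)\mid j\in[k]\}.$$
This is well defined because $U(p)$ contains $|p|/k$ gates of each pool.

Let $h_0^+=h_0^-=o$. For each *stage* $i\in[k]$, the selector has two readers with $m=(i-1)k$:

- one with hub $h_i^+$, predecessor $h_{i-1}^+$, and table $y$;
- one with hub $h_i^-$, predecessor $h_{i-1}^-$, and table $(p,j,c)\mapsto y(\bar p,j,\bar c)$.

For $p\in A^{ik}$ with $0\le i\le k$, we write
$$\mathsf{Not}(p)\;:=\;(h_i^+>\langle p\rangle)\vee(h_i^->\langle\bar p\rangle).$$
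For $i=0$ this is the single literal $(o>0)$. For each stage $i$ and each pool gate $u$, we add the two rules
$$(u>i-1)\Rightarrow(h_i^+)\qquad\text{and}\qquad(u>i-1)\Rightarrow(h_i^-). \tag{S1}$$
For each stage $i$, each $p\in A^{(i-1)k}$, each $j\in[k]$, and all digits $c\ne c'$, we add the rule
$$(\omega)\Rightarrow\mathsf{Not}(p)\vee(y(p,j,c)>i-1)\vee(y(p,j,c')>i-1). \tag{S2}$$

By (S1), a pool gate that precedes a reader of stage $i$ has value at most $i-1$. By (S2), this happens for at most one candidate per digit. Hence, the two readers of a stage cannot see conflicting digits.

Let $\mathcal R(k,K)$ be the rule system with range $N$ that consists of $o$, $\omega$, the rules (S0), and $K$ selectors. We write $H_\alpha^+$, $H_\alpha^-$, and $\mathsf{Not}_\alpha$ for $h_k^+$, $h_k^-$, and $\mathsf{Not}$ in selector $\alpha\in[K]$. Each selector has $2k$ hubs and $6k^2+2k^2$ gates. The data set of $\mathcal R(k,K)$ therefore has
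$$d=(16k^2+2k)K+4\le18k^2K \tag{2}$$
dimensions. It can be constructed in time polynomial in $K$ and $N$.

**Lemma 4.4 (★).**

1. *For all $g_1,\dots,g_K\in A^{k^2}$, there is a valid layout of $\mathcal R(k,K)$ in which $\omega$ is last and $x(H_\alpha^+)=\langle g_\alpha\rangle$ and $x(H_\alpha^-)=\langle\bar g_\alpha\rangle$ for all $\alpha$.*
2. *For each valid layout of $\mathcal R(k,K)$, there are $g_1,\dots,g_K\in A^{k^2}$ such that both literals of $\mathsf{Not}_\alpha(g_\alpha)$ are false for all $\alpha$.*

## 5 Lower bounds

By Lemma 4.4, a selector acts as a variable with $k^{k^2}$ possible values that costs only $O(k^2)$ cuts. Constraints on these variables are further rules at $\omega$. They add examples but no cuts.

**First lower bound: running time.** We let each selector choose the colors of a group of vertices. Each cut then pays for $\Omega(\log k)$ vertices.

**Lemma 5.1 (★).** *Given an $M$-vertex graph $G$ and an integer $k\ge2$, one can construct, in time polynomial in $M$ and $k^{k^2}$, an instance of BSDT that is a yes-instance if and only if $G$ is 3-colorable. It satisfies*
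$$\delta\le12,\qquad D\le k^{k^2}+2,\qquad s=d=\mathrm{PairLB}\le\frac{36M}{\log k}+36k^2,\qquad s\ge\frac{M}{k^2\log k}.$$

Three choices of $k$ give the main result.

**Theorem 5.2 (★).** *Assume the ETH. There is a constant $\gamma>0$ such that the following hold for BSDT restricted to instances with $\delta\le12$ and $s=d=\mathrm{PairLB}$.*

1. *It cannot be solved in $s^{\gamma s}\cdot\mathrm{poly}$ time.*
2. *On instances with $D\le s$, it cannot be solved in $(\log s)^{\gamma s}\cdot\mathrm{poly}$ time.*
3. *For each fixed $D_0\ge18$, on instances with $D\le D_0$, it cannot be solved in $(\log D_0)^{\gamma s}\cdot\mathrm{poly}$ time.*

In particular, the running times $(\delta\log s)^{O(s)}\cdot\mathrm{poly}$ and $f(\delta)^s\cdot\mathrm{poly}$, for any function $f$, are excluded.

**Second lower bound: subset caching.** The subset cache of `Witty` abandons a branch when some leaf contains a stored certificate for the remaining budget. To obtain data sets without small certificates, we take one selector and forbid each of its values by a separate example. None of these examples can be left out.

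**Theorem 5.3 (★).** *For infinitely many $s$, there is a data set with $\delta\le12$ and $d=s$ that no tree of size at most $s$ classifies and in which every $s$-certificate has at least $s^{s/33}$ examples.*

## 6 Witness trees without thresholds

We now show that Theorem 5.2(1) and Theorem 5.3 are tight for every number of dimensions. The algorithm combines the one-step refinements of Komusiewicz et al. (2023) with the idea of Eiben et al. (2023) to extend trees whose thresholds are left open. Thresholds are found by binary search, as in the work of Ordyniak and Szeider (2021) and Kobourov et al. (2023).

**Patterns and obstructions.** A *pattern* is an ordered binary tree with a dimension at each inner vertex and an example $\mathsf{wit}(\ell)$, the *witness*, at each leaf $\ell$. A leaf has the class of its witness. A pattern *fits* $U\subseteq E$ if some choice of thresholds makes it classify $U$.

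An *obstruction in $U$* consists of one example $e_\ell\in U$ for each leaf $\ell$, with $\lambda(e_\ell)\ne\lambda(\mathsf{wit}(\ell))$, such that for every choice of thresholds some $e_\ell$ reaches its leaf $\ell$. An obstruction takes over the role of the misclassified example on which the witness-tree algorithm branches.

**Lemma 6.1 (★).** *Given a pattern of size at most $s$ and a set $U\subseteq E$, one can compute in $2^{O(\log^2(s+1))}\cdot\mathrm{poly}$ time either thresholds with which the pattern classifies $U$ or an obstruction in $U$.*

**Description of the algorithm.** Start with a single leaf and an arbitrary witness. For the current pattern, apply Lemma 6.1 with $U=E$. If the pattern fits, output the resulting tree. Otherwise, we obtain an obstruction $(e_\ell)$. If the pattern has size less than $s$, branch over

- each leaf $\ell$,
- each dimension $i$ in which $e_\ell$ and $\mathsf{wit}(\ell)$ differ, and
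- each vertex $v$ on the path from the root to $\ell$.

In each branch, insert a vertex with dimension $i$ directly above $v$. Its other child is a new leaf with witness $e_\ell$. This leaf is the right child if and only if $e_\ell[i]>\mathsf{wit}(\ell)[i]$. If no branch outputs a tree, answer no.

**Theorem 6.2 (★).** *BSDT can be solved in $(\delta s^2)^s\cdot\mathrm{poly}$ time, and every no-instance has an $s$-certificate with $O((\delta s^2)^s)$ examples.*

## 7 Outlook

Under the ETH, the logarithmic base of Staus et al. (2025) cannot be combined with independence from the domain size. Three questions remain.

First, the constants are not tight. What is the least $\delta$ for which $2^{O(s)}\cdot\mathrm{poly}$ time is impossible, and what is the best constant in the exponent of $s^{\Theta(s)}$?

Second, the instances for Theorem 5.2(1) have domains of size superpolynomial in $s$. For polynomial domains, our lower bound is only $(\log s)^{\Omega(s)}$. None of our results conflicts with the good performance of `Witty` on real data, and it would be useful to identify a property of such data that explains it.

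Finally, our reduction relies on an exact budget, since one extra cut may break a selector. Can a tree of size at most $2s$ be found in $\delta^{O(s)}\cdot\mathrm{poly}$ time whenever one of size $s$ exists?

# Appendix

## A Additional Material for Section 3

### Proof of Lemma 3.3

**Parameters.** All coordinates lie in $\{0,\dots,N+1\}$, so $D\le N+2$. Every support has at most six members, so $\delta\le12$.

The support $B_u$ of a blue example differs from the support of every red example. Indeed, if the support of a red example contains the flag $u'$, then it is a proper subset of $B_u$ (type 2) or a proper superset of $B_u$ (type 3, as conclusions are nonempty). Thus the labeling is consistent, and the $d$ cuts $(i,0)$ separate all red–blue pairs.

Conversely, each dimension $i$ lies in some $B_u$, and only cuts in dimension $i$ separate $b_u$ from $b_{u,i}$. Hence even a fractional cover of the pairs puts weight at least $1$ on each dimension. So the PairLB and its LP relaxation equal $d$.

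For the equivalence, we use the following observation. Let $x(v)\in\{0,\dots,N\}$ and consider the cut $(v,N-x(v))$.

(∗) An example with coordinate $0$ moves left, and one with coordinate $N+1$ moves right. An example with coordinate $N-a$ moves right if and only if $x(v)>a$.

**From a layout to a tree.** Given a valid layout, create a vertex with cut $(v,N-x(v))$ for each element $v$, and connect these vertices as follows.

- The hubs and outer gates form a path of left children in the order $\prec$. It starts at the root and ends in a red leaf.
- The gates of each hub $h$ form a path of left children in the order $\prec$. It starts at the right child of $h$ and ends in a red leaf.
- The right child of each gate $u$ has the cut $(u',0)$, a red left leaf, and a blue right leaf $\ell_u$.

This tree has size $d$. The path to $\ell_u$ turns right exactly at the dimensions in $B_u$, so $b_u$ reaches $\ell_u$. An example can reach $\ell_u$ only if its support contains $B_u$. Therefore, all examples of type 2 reach red leaves, and the example $e$ of a rule at $u$ can reach no blue leaf except $\ell_u$.

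Suppose that $e$ reaches $\ell_u$. By (∗), the premise is true. Hence the conclusion has a true literal on some $v\prec u$. The element $v$ is not in $B_u$, and it is a hub, an outer gate, or a gate of the same hub as $u$. Thus $v$ lies on the path to $\ell_u$, and this path turns left at $v$. By (∗), $e$ moves right at $v$, a contradiction.

**From a tree to a layout.** Let $T$ be a tree of size at most $d$ that classifies the data set. For each gate $u$ and each $i\in B_u$, the paths of $b_u$ and $b_{u,i}$ part at a cut $(i,\theta_i)$ with $0\le\theta_i<N+1$. Every dimension lies in some $B_u$, so $T$ cuts every dimension exactly once. We identify each dimension with its vertex.

All coordinates are integers, so we may round each $\theta_i$ down. Put $x(v)=N-\theta_v$ for each element $v$. The path of $b_u$ contains all vertices of $B_u$. It turns right at these vertices and left at all others.

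The blue examples reach distinct leaves, since only $b_u$ among them can move right at $u'$. Order the gates $u$ by the leaves of the examples $b_u$, from right to left. The blue examples in the right subtree of a hub $h$ are exactly those of the gates of $h$. Hence these gates are consecutive, and we insert $h$ directly in front of them. This defines a layout.

Consider a rule at $u$ whose premise is true, and let $e$ be its example. Since $e$ is red, the paths of $e$ and $b_u$ part at some vertex $v$. At the vertices of $B_u$ both examples move right, so $v\notin B_u$. Thus $b_u$ moves left at $v$, and $e$ moves right. By (∗), $v$ is an element with a true literal in the conclusion.

If $v$ is a gate, then $b_v$ lies in the right subtree of $v$. If $v$ is a hub, then the blue examples of all its gates do. Since $b_u$ lies in the left subtree, we have $v\prec u$ in both cases. Hence the rule is satisfied. ∎

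## B Additional Material for Section 4

### Proof of Lemma 4.2

**Part 1.** Put
$$x(f_j)=w_j,\qquad x(t_j)=\langle pw_1\cdots w_j\rangle,\qquad x(z_c)=N-\langle pw\rangle,\qquad x(\chi)=0.$$
Let $F_c$ be the set of gates $f_j$ with $w_j=c$. Order the gates of $h$ as
$$F_0,\ z_1,\ F_1,\ z_2,\ \dots,\ z_{k-1},\ F_{k-1},\ t_1,\dots,t_k,\ \chi,$$
with an arbitrary order inside each $F_c$. Then $z_c\prec f_j$ if and only if $c\le w_j$. We check the rules for given $j$, $q$, and $c$.

*(R1).* A true premise means $w_j\ge c$, so $z_c\prec f_j$.

*(R2).* A true premise means $\mathrm{lo}(q)\le\langle pw\rangle<\mathrm{lo}(qc)$. Then $pw$ starts with $q$, and its next digit $w_j$ is smaller than $c$. So $f_j\prec z_c$.

*(R3).* A true premise means that $pw_1\cdots w_j$ is lexicographically larger than $qc$. Then either $x(t_{j-1})>\langle q\rangle$ or $w_j>c$. In the second case $c<k-1$, so the literal on $f_j$ is present. Both $t_{j-1}$ and $f_j$ precede $t_j$.

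*(R4).* We have $x(t_k)=x(h)$ and $t_k\prec\chi$.

*(R5).* Compare $pw_1\cdots w_j$ with $qc$. If it is smaller, then $\langle pw\rangle<\mathrm{lo}(qc)$ and the first literal of the conclusion is true. If it is larger, then the second literal is true. If they are equal, then the third literal is on $y(p,j,w_j)$. In each case the element concerned precedes $\chi$.

**Part 2.** Let $w'_j=\min\{x(f_j),k-1\}$. We claim that
$$x(t_j)\le\langle pw'_1\cdots w'_j\rangle\qquad\text{for }0\le j\le k. \tag{3}$$
For $j=0$ this is an assumption. For $j\ge1$, consider (R3) with $q=pw'_1\cdots w'_{j-1}$ and $c=w'_j$. The first literal of the conclusion is false by induction. The second is omitted, or it is false because $x(f_j)=c$. Hence the premise is false, which proves (3). Now (R4) with $qc=pw'$ gives $x(h)\le\langle pw'\rangle$.

Suppose that $x(h)>\langle pw\rangle$. Then $w'$ is lexicographically larger than $w$. Let $j$ be the first position where they differ, and put
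$$q=pw_1\cdots w_{j-1}\qquad\text{and}\qquad c=w'_j>w_j.$$
Since $x(f_j)\ge c\ge1$, rule (R1) gives $z_c\prec f_j$. Thus (R2) for $j,q,c$ is not satisfied by its conclusion, and so its premise is false. Its literal on $h$ is true, because $x(h)>\langle pw\rangle\ge\mathrm{lo}(q)$. Therefore
$$x(z_c)\le N-\mathrm{lo}(qc).$$
Moreover, $x(t_j)\le\langle qc\rangle$ by (3). So the first two literals in the conclusion of (R5) are false, and hence $y(p,j,c)\prec\chi$. As $y(p,j,c)$ is outer, this implies $y(p,j,c)\prec h$. This contradicts the assumption, since $c\ne w_j$. ∎

### Proof of Lemma 4.4

**Part 1.** Place $o$ first and $\omega$ last, both with value $0$. This satisfies (S0). Between them, place the selectors one after another.

Consider a selector with word $g=w^1\cdots w^k$, where $w^i\in A^k$, and let $p_i=w^1\cdots w^i$. For $i=1,\dots,k$, append in this order:

- the $k$ pool gates $y(p_{i-1},j,w^i_j)$ for $j\in[k]$, each with value $i-1$;
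- the hub $h_i^+$ with value $\langle p_i\rangle$, followed by its gates;
- the hub $h_i^-$ with value $\langle\bar p_i\rangle$, followed by its gates.

By the definition of $U$, no pool gate is placed twice. Finally, append the remaining pool gates with value $k$.

Apply Lemma 4.2(1) to $h_i^+$ with the words $p_{i-1}$ and $w^i$, and to $h_i^-$ with their complements. The gates of a reader occur in no rule outside that reader, so we can satisfy the rules of all readers simultaneously.

A pool gate with value at least $i$ is placed after both readers of stage $i$. This gives (S1).

Now consider (S2). If $p\neq p_{i-1}$, then $\mathsf{Not}(p)$ has a true literal by (1). If $p=p_{i-1}$, then $y(p,j,c)$ and $y(p,j,c')$ are distinct gates of pool $j$ outside $U(p_{i-1})$. At most one of them is consumed in stage $i$, so one of them has value at least $i$. Since $\omega$ is last, (S2) is satisfied in both cases.

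**Part 2.** Fix a selector. We construct words $p_i\in A^{ik}$ for $i=0,\dots,k$ such that
$$x(h_i^+)\le\langle p_i\rangle\qquad\text{and}\qquad x(h_i^-)\le\langle\bar p_i\rangle. \tag{4}$$
The word $p_k$ then has the required property.

The first rule of (S0) gives $o\prec\omega$, and the second then gives $x(o)=0$. This is (4) for $i=0$.

Let $i\ge1$ and $p=p_{i-1}$. By induction, all literals of $\mathsf{Not}(p)$ are false. By (S2), for each $j$ there is at most one digit $c$ with $x(y(p,j,c))\le i-1$. Let $w_j$ be this digit, or $0$ if there is none. By (S1), both $h_i^+$ and $h_i^-$ precede $y(p,j,c)$ for every $c\ne w_j$.

Apply Lemma 4.2(2) to $h_i^+$ with the words $p$ and $w$. This gives $x(h_i^+)\le\langle pw\rangle$. The table of $h_i^-$ maps $(\bar p,j,\bar c)$ to $y(p,j,c)$, so the lemma also applies to $h_i^-$ with the words $\bar p$ and $\bar w$. This gives $x(h_i^-)\le\langle\bar p\bar w\rangle$. Thus $p_i=pw$ satisfies (4). ∎

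## C Additional Material for Section 5

### Proof of Lemma 5.1

Let $\mu=\lfloor\log_3N\rfloor$. Then $\frac12k^2\log k\le\mu\le k^2\log k$. The first inequality is an equality for $k=2$, and for $k\ge3$ it follows from $\mu\ge0.63\,k^2\log k-1$.

Split the vertices of $G$ into $K=\max\{2,\lceil M/\mu\rceil\}$ groups $V_1,\dots,V_K$ of at most $\mu$ vertices each. Since $3^\mu\le N$, we can fix for each $\alpha$ a surjection from $A^{k^2}$ to the assignments of three colors to $V_\alpha$.

Start with $\mathcal R(k,K)$. Consider each pair $\alpha<\beta$ and each pair of words $g,g'\in A^{k^2}$. If coloring $V_\alpha$ according to $g$ and $V_\beta$ according to $g'$ creates a monochromatic edge within $V_\alpha\cup V_\beta$, add the rule
$$(\omega)\Rightarrow\mathsf{Not}_\alpha(g)\vee\mathsf{Not}_\beta(g'). \tag{5}$$
This rule has five literals. Output the data set of the resulting rule system together with $s=d$. This takes time polynomial in $M$ and $N$.

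Suppose that $G$ has a proper 3-coloring. Choose words $g_1,\dots,g_K$ that represent it, and take the layout from Lemma 4.4(1). Each rule (5) has $g\ne g_\alpha$ or $g'\ne g_\beta$. By (1), its conclusion has a true literal. Since $\omega$ is last, the layout is valid.

Conversely, take a valid layout and the words $g_1,\dots,g_K$ from Lemma 4.4(2). A rule (5) with $g=g_\alpha$ and $g'=g_\beta$ would be violated, so no such rule was added. Every edge lies within the union of two groups. Hence the words represent a proper 3-coloring.

Lemma 3.3 now gives the equivalence, the bounds on $\delta$ and $D$, and $\mathrm{PairLB}=d$. Finally,
$$\frac{M}{k^2\log k}\le K\le\frac{2M}{k^2\log k}+2,$$
and $K\le s\le18k^2K$ by (2). This gives both bounds on $s$. ∎

### Proof of Theorem 5.2

Let $\varepsilon$ be the constant for 3-Coloring from Section 2, and put $\gamma=\varepsilon/200$. In each part, we apply Lemma 5.1 to a graph with a sufficiently large number $M$ of vertices. We show that the assumed algorithm decides 3-colorability in $2^{180\gamma M+o(M)}=O(2^{\varepsilon M})$ time, contradicting the ETH.

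**Part 1.** Take $k=\lceil M^{1/3}\rceil$. Then $k^{k^2}=2^{O(M^{2/3}\log M)}$, so the construction time and the instance size are $2^{o(M)}$. Moreover,
$$s\le\frac{108M}{\log M}+O(M^{2/3})\le\frac{109M}{\log M}\le M.$$
Hence $s^{\gamma s}\le2^{109\gamma M}$.

**Part 2.** Take $k=\lceil(\log M)^{1/3}\rceil$. Then $k^{k^2}=M^{o(1)}$, so the construction takes polynomial time. Since $s\ge M/(k^2\log k)=M^{1-o(1)}$, we have $D\le s$. Furthermore, $s\le109M/\log\log M\le M$. Hence $(\log s)^{\gamma s}\le2^{109\gamma M}$.

**Part 3.** Let $k$ be the largest integer with $k^{k^2}+2\le D_0$. Then $k\ge2$ is a constant, the construction takes polynomial time, and $D\le D_0$. By the maximality of $k$, we have $\log D_0\le(k+1)^3\le k^5$. Hence
$$(\log D_0)^{\gamma s}\le2^{5\gamma s\log k}\le2^{180\gamma M+O(1)}.\qquad∎$$

### Proof of Theorem 5.3

Add to $\mathcal R(k,1)$ the rule $(\omega)\Rightarrow\mathsf{Not}_1(g)$ for every $g\in A^{k^2}$. Let $E$ be the resulting set of examples, and let $s=d=16k^2+2k+4$. Let $e_g$ be the example of the rule for $g$. These $N$ examples are distinct, since they differ in dimension $H_1^+$.

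By Lemma 4.4(2), there is no valid layout. By Lemma 3.3, no tree of size at most $s$ classifies $E$.

Now omit the rule for one word $g$. By Lemma 4.4(1) and equivalence (1), the remaining system has a valid layout. Hence some tree of size $s$ classifies $E\setminus\{e_g\}$. It follows that every $s$-certificate contains all $N$ examples $e_g$.

Finally, as $k\to\infty$,
$$\log N=k^2\log k=\left(\tfrac1{32}-o(1)\right)s\log s.$$
Thus $N\ge s^{s/33}$ for all large $k$. ∎

## D Additional Material for Section 6

### Proof of Lemma 6.1

If $U$ is empty, then any thresholds work. A single leaf either fits $U$, or some example of the other class forms an obstruction.

Otherwise, let $i$ be the dimension at the root, and let $P_L$ and $P_R$ be the left and right subpatterns. By symmetry, assume that $P_L$ has at most as many leaves as $P_R$. Let $a_1<\dots<a_r$ be the values of $U$ in dimension $i$, and choose any $a_0<a_1$. Put $L_j=\{e\in U\mid e[i]\le a_j\}$ and $R_j=U\setminus L_j$.

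The pattern $P_L$ fits $L_0=\emptyset$, and fitting is inherited by subsets. We can thus find the largest $j$ such that $P_L$ fits $L_j$ by binary search, using recursive calls. Then we recurse once on $P_R$ and $R_j$. If $P_R$ fits $R_j$, we use the threshold $a_j$ at the root.

Otherwise, $R_j\ne\emptyset$ and hence $j<r$. We then have an obstruction for $P_L$ in $L_{j+1}$ and one for $P_R$ in $R_j$. A root threshold of at least $a_{j+1}$ sends all of $L_{j+1}$ to the left. A smaller threshold sends all of $R_j$ to the right. Therefore, the two obstructions together form an obstruction for the whole pattern.

Each call makes $O(\log n)$ calls on the smaller subpattern and one call on the other. A path from the root enters the smaller subpattern at most $\log(s+1)$ times. So the number of calls on each vertex is at most
$$O(\log n)^{\log(s+1)}\le2^{O(\log^2(s+1))}\cdot2^{O((\log\log n)^2)}.$$
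The last factor is $n^{o(1)}$, and each call does polynomial work of its own. ∎

### Proof of Theorem 6.2

We may assume that there are at least two examples, so $\delta\ge1$.

**Running time.** A pattern of size $j$ has $j+1$ leaves, and each path from its root has at most $j+1$ vertices. It thus gives rise to at most $\delta(j+1)^2$ branches. Hence the algorithm visits at most $(s+1)\delta^s(s!)^2$ patterns. Since $(s!)^2=s^{2s}2^{-\Omega(s)}$, Lemma 6.1 gives the claimed running time.

**Correctness and certificate.** Any tree that is output has size at most $s$ and classifies $E$. Suppose that the algorithm answers no. Let $S$ consist of the initial witness and the members of the obstructions of all visited patterns. Then
$$|S|\le1+(s+1)^2\delta^s(s!)^2=O((\delta s^2)^s).$$
It suffices to show that $S$ is an $s$-certificate.

Assume that a tree $T$ of size at most $s$ classifies $S$. Call a nonempty set $X\subseteq S$ *scattered* if its members reach distinct leaves of $T$. For such a set, define a pattern $T_X$ as follows. Keep only the paths of the members of $X$, suppress all vertices with one child, forget the thresholds, and make each member of $X$ the witness of its leaf. The initial pattern has this form. Choose a largest scattered set $X$ such that the algorithm visits $T_X$, and let $(e_\ell)$ be the obstruction computed for $T_X$.

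Give $T_X$ the thresholds that it inherits from $T$. Then some $e=e_\ell$ reaches its leaf $\ell$, and so does $w=\mathsf{wit}(\ell)$. The examples $e,w\in S$ have different classes, so their paths in $T$ part at some vertex $u$. Since they do not part in $T_X$, the vertex $u$ was suppressed. Thus the subtree of $u$ that $e$ enters contains no member of $X$, and $X\cup\{e\}$ is a larger scattered set.

In particular, $|X|+1\le s+1$. So $T_X$ has size $|X|-1<s$, and the algorithm branches at $T_X$. The pattern $T_{X\cup\{e\}}$ arises from $T_X$ by inserting $u$ directly above a vertex on the path to $\ell$, together with a new leaf with witness $e$. The examples $e$ and $w$ differ in the dimension $i$ of $u$, and the new leaf is the right child exactly if $e[i]>w[i]$. Hence the algorithm visits $T_{X\cup\{e\}}$, contradicting the choice of $X$. ∎
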